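# Large Deviations of Spurious Factors and Optimal Unit Root Tests in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we ask how likely it is that $n$ random walks, observed over $T\asymp n$ periods, show no spurious factor. For independent Gaussian walks and $1\ll L\ll n$, we prove that the largest eigenvalue of the sample correlation matrix is at most $L$ with probability $\exp\{-(\kappa+o(1))n^2/L\}$, where $\kappa\approx0.3175$ is explicit. We also find the upper tail of the leading eigenvalues for stationary series. As an application, we obtain the exact minimax error exponent of unit root tests based on the $K$ largest eigenvalues, under serial and cross-sectional dependence. Against fixed alternatives it has order $n^{3/2}K^{1/2}$, and it is attained by thresholding the explained share of variance.

## 1 Introduction

The principal components of many unrelated random walks look like strong common factors, as Onatski and Wang [9] showed. Liu and Wang [6] proved a joint central limit theorem for the leading eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ of the sample correlation matrix of such data. The ratio $\hat\lambda_1/n$ tends to about $0.4409$ for random walks and to $0$ for stationary series, and they built a unit root test on this contrast. Their later article [7] treats general roots on or outside the unit circle. These results describe typical fluctuations. The bound on the type II error in [6, Theorem 4.1] decays polynomially in $n$.

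Large deviations of extreme eigenvalues are known for sample covariance matrices with bounded population spectrum. See [11] for the lower tail in the Wishart case and [4, 8] for the upper tail. Bianchi, Debbah, Maïda and Najim [2] used large deviations to compute the error exponents of a largest-eigenvalue test in a spiked model. We borrow their criterion, but their results do not apply to integrated, standardized data.

Our question is how reliably the leading eigenvalues can tell random walks from stationary series, when they are used in the best possible way. We know of no earlier work on it. The answer rests on two tail estimates.

1. For random walks, we find the lower tail of the leading eigenvalues at every level $1\ll L\ll n$. Its speed is $n^2/L$.
2. For stationary series, we find the upper tail. The series may be close to a unit root.

Three difficulties arise.

1. *Standardization.* Each series is divided by its own random norm, so different series could produce the rare event in different ways. A sharp inequality (Lemma A.1) shows that such mixtures are no cheaper than a single Gaussian change of measure.
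2. *Denominators.* One sample variance is atypical with far higher probability than the events under study, so the denominators cannot be replaced by constants.
3. *Arbitrary tests.* Tail estimates only compare threshold rules. To bound all tests, we construct a measure on the eigenvalues that both hypotheses charge.

The main application is the following. Among all tests based on $(\hat\lambda_1,\dots,\hat\lambda_K)$, the smallest worst-case sum of the two error probabilities is
$$\exp\Big\{-(1+o(1))\,n\sqrt{\frac{\kappa KT}{2\chi F}}\Big\}.$$
Here $\chi$ bounds the cross-sectional dependence under the null, and $F$ bounds the spectral density under the alternative. For fixed $K$ and $F$, the optimal critical value has order $\sqrt n$, whereas the one in [6] has order $n$.

Sections 2 and 3 state the tail estimates, and Section 4 treats testing. Full proofs are in the Supplementary Materials. We use the following notation.

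1. $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order.
2. The covariance of a random matrix is that of the vector of all its entries.
3. $\Lambda_K=(\hat\lambda_1,\dots,\hat\lambda_K)$ and $\bar\lambda_K=(\hat\lambda_1+\dots+\hat\lambda_K)/K$.
4. The models and the quantities $K,L,F$ may depend on $n$. "Fixed" means independent of $n$. The letter $C$ denotes fixed constants, and $C_\delta$ may also depend on $\delta$.

## 2 Lower tail of the extreme eigenvalues for high-dimensional random walks

Let $\hat\lambda_k$ be the eigenvalues of the Pearson correlation matrix of the rows of $\mathbf X=[X_1,\dots,X_T]\in\mathbb R^{n\times T}$. The first assumption is in force throughout.

**Assumption 2.1.** $n/T\to c\in(0,\infty)$.

In this section $X_t=X_{t-1}+e_t$, where $(e_t)$ is a centered stationary Gaussian process with autocovariances $\Gamma(h)=\mathbb E[e_{t+h}e_t']$. Fix $B\ge\chi\ge1$.

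**Assumption 2.2.** After the coordinates are rescaled, $\Omega=\sum_h\Gamma(h)$ has unit diagonal, $\|\Omega\|\le\chi$, and $\sum_h(1+|h|)\|\Gamma(h)\|\le B$.

Write $\mathcal H_0$ for this class of laws. Lower bounds on probabilities need one more condition.

**Assumption 2.3.** The vectors $e_t$ lie in an $r$-dimensional subspace $\mathcal V$, on which $\sum_h\Gamma(h)e^{-\mathrm ih\omega}\succeq bI$ for all $\omega$ and a fixed $b>0$.

Since $\operatorname{Tr}\Omega=n$, we have $r\ge n/\chi$. The model of [6, Section 2] satisfies both assumptions with $r=n$. Its $m$-dependence condition is not needed here.

Let $\tau\approx0.3883$ be the unique root in $(0,1)$ of the first equation below, and define $\kappa$ by the second:
$$\sqrt\tau\operatorname{artanh}\sqrt\tau+\frac1{3(1-\tau)}=1,\qquad \kappa=\frac{\tau}{2(1-\tau)}\approx0.3175.\tag{1}$$

**Theorem 2.1.** *Suppose that $L\to\infty$ and $KL/n\to0$.*

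*(i) Uniformly over $\mathcal H_0$,*
$$\log\mathbb P(\bar\lambda_K\le L)\le-\Big(\frac\kappa\chi-o(1)\Big)\frac{n^2}L.$$

*(ii) Under Assumptions 2.2 and 2.3,*
$$\log\mathbb P(\hat\lambda_1\le L)\ge-(\kappa+o(1))\frac{rn}L.$$

**Remark 2.1.**

a. For independent coordinates, $\chi=1$ and $r=n$. Then $\log\mathbb P(\hat\lambda_1\le L)\sim-\kappa n^2/L$, whatever the short-run dynamics of the individual series.

b. The constant $\kappa/\chi$ is sharp over $\mathcal H_0$. By the Schur–Horn theorem, there is an orthogonal projection $\Pi$ of rank $r=\lceil n/\chi\rceil$ with constant diagonal. Apply (ii) to i.i.d. increments with law $\mathcal N(0,(n/r)\Pi)$. For a particular dependent model, we claim only the two bounds.

c. Some tail condition is necessary. Take i.i.d. Student increments with finite mean, and assign a date $1<t_i<T$ to series $i$, using each date at most $C$ times. With probability at least $T^{-C}$, the increments at $t_i$ and $t_i+1$ are within $1$ of $T^3$ and $-T^3$, while the others have absolute sum at most $T^2$. The standardized series is then within $O(T^{-1/2})$ of a coordinate vector. Hence $\mathbb P(\hat\lambda_1\le C)\ge e^{-Cn\log n}$.

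### Outline of the proof of Theorem 2.1

The $k$-th cosine coefficient of a random walk has variance roughly proportional to $k^{-2}$. Put $m=3\tau n/(2L)$. For (ii), we change these variances to $(\max(k,m)^2-\tau m^2)^{-1}$. This flattens the first $m$ eigenvalues at height $L$ and costs $\kappa n/L$ in entropy per independent series. For (i), we weight the $k$-th frequency by $(1-k^2/m^2)_+$, bound an exponential moment for each standardized series, and decouple the series by an inequality from [3]. The details are in §B and §D.

## 3 Upper tail of the extreme eigenvalues for high-dimensional stationary processes

Now let $X_t$ be stationary and Gaussian, with arbitrary mean. Rescale its coordinates to have unit variance. Let $f$ be its spectral density matrix, normalized so that $f=I$ for standard white noise.

**Assumption 3.1.** $f(\omega)\preceq FI$ for all $\omega$, where $F\ge1$.

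Write $\mathcal H_1$ for this class of laws. For lower bounds we use the following.

**Assumption 3.2.** One of two conditions holds.

(a) The coordinates are independent AR(1) series with coefficient $\rho=(F-1)/(F+1)$. In this case set $F_*=F$.

(b) $F$ is fixed, and $f\succeq F_*I$ for a fixed $F_*>0$.

The stationary VAR(1) alternatives of [6, Section 4.1] satisfy (b) when the norm of the coefficient matrix is bounded away from one.

**Theorem 3.1.** *Suppose that $L/F\to\infty$ and $KL/n\to0$.*

*(i) Uniformly over $\mathcal H_1$,*
$$\log\mathbb P(\bar\lambda_K\ge L)\le-(1-o(1))\frac{KTL}{2F}.$$

*(ii) Under Assumptions 3.1 and 3.2,*
$$\log\mathbb P(\hat\lambda_K\ge L)\ge-(1+o(1))\frac{KTL}{2F_*}.$$

**Remark 3.1.** Take $K=1$, $F$ fixed and $L\asymp n^{14/15}$. Part (i) bounds the probability by $\exp(-n^{29/15}/C)$. The bound at this level in [6, Theorem 4.1] is $O(n^{-1/6}\log^5n)$.

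### Outline of the proof of Theorem 3.1

For (i), we show that a data matrix with $\bar\lambda_K\ge L$ is at distance at least $(1-o(1))\sqrt{KTL}$ from every typical one. The argument uses angles between rows, so small denominators do no harm. Gaussian isoperimetry then applies. For (ii), we add $K$ low-frequency factors to the data. The details are in §C and §D.

## 4 Applications

A test based on $\Lambda_K$ is a Borel function $\phi:\mathbb R^K\to[0,1]$, the probability of rejecting the unit root.

### 4.1 The trade-off between size and power

**Theorem 4.1.** *Let $P_0$ satisfy Assumptions 2.2 and 2.3, and let $P_1$ satisfy Assumptions 3.1 and 3.2. Suppose that $L/F\to\infty$ and $KL/n\to0$. For each $\varepsilon>0$ and all large $n$, every test based on $\Lambda_K$ satisfies*
$$\mathbb E_{P_0}\phi\ge e^{-(1+\varepsilon)\kappa rn/L}\qquad\text{or}\qquad\mathbb E_{P_1}(1-\phi)\ge e^{-(1+\varepsilon)KTL/(2F_*)}.$$

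The proof is in §D. By Theorems 2.1 and 3.1, the test $\mathbf 1\{\bar\lambda_K\le L\}$ has worst-case error exponents $\kappa n^2/(\chi L)$ and $KTL/(2F)$. Theorem 4.1 shows that neither can be improved without worsening the other. This holds simultaneously for all $F=o(L)$, and the test does not use $F$.

### 4.2 The minimax unit root test

Define the risk
$$\mathcal R(\phi)=\sup_{\mathcal H_0}\mathbb E\phi+\sup_{\mathcal H_1}\mathbb E(1-\phi).$$

**Theorem 4.2.** *If $KF/n\to0$, the infimum over all tests based on $\Lambda_K$ satisfies*
$$\log\inf_\phi\mathcal R(\phi)\sim-n\sqrt{\frac{\kappa KT}{2\chi F}}.$$
*This exponent is attained by rejecting the unit root when*
$$\frac{\hat\lambda_1+\dots+\hat\lambda_K}{n}\le\sqrt{\frac{2\kappa FK}{\chi T}}.$$

*Proof.* Take $L=n\sqrt{2\kappa F/(\chi KT)}$. Both $F/L$ and $KL/n$ have order $\sqrt{KF/n}$, which tends to zero. Both $\kappa n^2/(\chi L)$ and $KTL/(2F)$ equal $n\sqrt{\kappa KT/(2\chi F)}$. Theorems 2.1(i) and 3.1(i) therefore bound the risk of the displayed test. For the converse, apply Theorem 4.1 to the null of Remark 2.1b and the alternative of Assumption 3.2(a). ∎

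**Remark 4.1.**

a. For independent random walks against white noise, the best test based on $\hat\lambda_1$ has log-risk about $-0.398\,n\sqrt T$. Its critical value is about $0.797\,n/\sqrt T$.

b. For any single null and stationary alternative from the models of [6] described above, the same proof shows that the optimal exponent has order $n^{3/2}K^{1/2}$.

c. The theorem covers the AR(1) alternatives $\rho=1-a_n/T\ge0$ whenever $a_n/K\to\infty$.

d. Fix $F$. Since $K/n$ may tend to zero arbitrarily slowly, the whole spectrum achieves risk at most $e^{-n^2/C}$. No test based on $o(n)$ leading eigenvalues does so.

---

# Supplementary Materials

## A Basic settings

### A.1 Gaussian tools

The first three facts are standard; see [5, 10].

**(G1)** Let $Z$ be a centered Gaussian vector with covariance $\preceq\sigma^2I$. Then $\operatorname{Var}\|Z\|\le\sigma^2$ and $\mathbb P(|\|Z\|-\mathbb E\|Z\||\ge x)\le2e^{-x^2/2\sigma^2}$. If $\mathbb P(Z\in\mathcal G)\ge1/2$, then $\mathbb P(\operatorname{dist}(Z,\mathcal G)\ge x)\le e^{-x^2/2\sigma^2}$.

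**(G2)** Let $Z$ be a centered Gaussian matrix with $n$ rows and covariance $\preceq\sigma^2I$. For deterministic $A$, we have $\mathbb E\|ZA\|\le C\sigma(\sqrt n\|A\|+\|A\|_F)$. This follows from Chevet's inequality and Jensen's inequality.

**(G3)** Let $\Xi$ be an $n\times M$ standard Gaussian matrix with $M=o(n)$. If $0\preceq\Omega\preceq\chi I$ and $\operatorname{Tr}\Omega=n$, then $\|n^{-1}\Xi'\Omega\Xi-I\|\to0$ in probability. This follows from Bernstein's inequality on a net of $9^M$ points.

**(G4)** [3, Theorem 1(i)] Let $Z_1,\dots,Z_n$ be centered and jointly Gaussian vectors. Suppose their joint covariance is $\preceq p$ times its block diagonal part. Then $\mathbb E\prod_if_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^p)^{1/p}$ for all measurable $f_i\ge0$.

### A.2 The constant $\kappa$

For $u>0$, put
$$J=\frac1{3(1-\tau)},\quad q(u)=\frac{u^2}{\max(u,1)^2-\tau},\quad g(u)=(1-u^2)_+,\quad G_s(u)=\frac{sg(u)-\tau}{u^2}.$$
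Thus $\kappa=3\tau J/2$.

**Lemma A.1.** *We have $1/3<\tau<2/5$ and*
$$\int_0^\infty(q-1)=0,\qquad-\int_0^\infty\log q=2J,\qquad V:=\int_0^\infty\frac{q(u)}{u^2}\,du=\frac{2J}\tau.\tag{A.1}$$
*For every $s\ge1/2$, we have $G_s>-1$ and*
$$\int_0^\infty\log(1+G_s)\ge2J(2-1/s).\tag{A.2}$$

*Proof.* The left side of the first equation in (1) is $\sum_{j\ge1}\tau^j/(2j-1)+1/(3(1-\tau))$. It increases in $\tau$, is below $1/2+1/2$ at $1/3$, and exceeds $2/5+4/75+5/9>1$ at $2/5$. By (1) and integration by parts,
$$\int_1^\infty\frac{\tau\,du}{u^2-\tau}=1-J,\qquad\int_1^\infty\log\Big(1-\frac\tau{u^2}\Big)du=-\log(1-\tau)-2(1-J).$$
These identities give (A.1).

The bound $G_s>-1$ follows from $u^2+sg(u)\ge\min(1,s)>\tau$. Since $1+G_s=(1+3J(s-1)g)/q$, inequality (A.2) is equivalent to
$$\int_0^1\log\big(1+3J(s-1)g\big)\ge2J\,\frac{s-1}s.\tag{A.3}$$

Suppose $s\ge1$. Then $z=3J(s-1)g\le2(s-1)$, so $\log(1+z)\ge z/(1+z/2)\ge z/s$. Integrating and using $\int_0^1g=2/3$ gives (A.3).

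Suppose $1/2\le s<1$, and put $y=3J(1-s)$. Since $3J<5/3$, we have $y\le5/6$ and $s\le1-3y/5$. Inequality (A.3) now reads $s\,h(y)\le1$, where
$$h(y)=-\frac3{2y}\int_0^1\log(1-yg)=\sum_{j\ge0}h_jy^j,\qquad h_0=1,\quad\frac{h_j}{h_{j-1}}=\frac{2j}{2j+3}.$$
The recursion comes from $\int_0^1g^{j+1}=\frac{2j+2}{2j+3}\int_0^1g^j$. The coefficient $h_j-\frac35h_{j-1}$ is negative for $j=1,2$ and positive for $j\ge3$. Hence $y^{-2}\{(1-3y/5)h(y)-1\}$ is increasing. It is negative at $y=5/6$, because $\arctan\sqrt5>1$ gives
$$h(5/6)=\frac{18}5\Big(1-\frac{\arctan\sqrt5}{\sqrt5}\Big)<2.$$
Therefore $s\,h(y)\le(1-3y/5)h(y)<1$. ∎

### A.3 Cosine coordinates

As in [6, 9], we use the vectors $w_k$ with entries $w_{k,t}=\sqrt{2/T}\cos(\pi k(t-\frac12)/T)$, for $1\le k\le N=T-1$. They form an orthonormal basis of the orthogonal complement of the constants. Let $Y=\mathbf X[w_1,\dots,w_N]$.

For a matrix $Z$ with nonzero rows $Z_i$, define
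$$R(Z)=\sum_i\frac{Z_i'Z_i}{\|Z_i\|^2}.$$
The nonzero $\hat\lambda_k$ are the nonzero eigenvalues of $R(Y)$. Write $\Lambda_K(Z)$ for the $K$ largest eigenvalues of $R(Z)$. Let $\mathsf P_M$ be the projection that keeps the first $M$ columns of an $n\times N$ matrix.

Under the null, define $\xi_{ik}=(\pi k/T)Y_{ik}$. We write $\Omega\otimes I$ for the covariance of a matrix with i.i.d. $\mathcal N(0,\Omega)$ columns.

**Lemma A.2.** *Under Assumption 2.2, the covariance $\Sigma$ of $\xi$ satisfies $\|\Sigma\|\le C$ and*
$$\|(\Sigma-\Omega\otimes I)\mathsf P_M\|\le\epsilon_n:=CM/T.$$
*Under Assumption 2.3, also $\Sigma\succeq bI$ on the matrices with columns in $\mathcal V$.*

*Proof.* By summation by parts, the $k$-th column of $\xi$ is $-\gamma_k\sum_{s=1}^Nv_{k,s}e_{s+1}$, where
$$v_{k,s}=\sqrt{2/T}\sin(\pi ks/T),\qquad\gamma_k=\frac{\pi k/2T}{\sin(\pi k/2T)}.$$
The $v_k$ are orthonormal, and $1\le\gamma_k\le\min(\pi/2,1+Ck/T)$. This gives the upper and lower bounds on $\Sigma$.

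Take $a_1,\dots,a_M\in\mathbb R^n$. Let $y_s=\sum_{k\le M}v_{k,s}a_k$ for $1\le s\le N$, and $y_s=0$ for other $s\in\mathbb Z$. Then
$$\sum_s\|y_s-y_{s-1}\|^2=\sum_{k\le M}4\sin^2\Big(\frac{\pi k}{2T}\Big)\|a_k\|^2\le\Big(\frac{\pi M}T\Big)^2\|y\|^2.$$
So a shift by $h$ moves $y$ by at most $|h|\pi M\|y\|/T$, and $\|\Gamma*y-\Omega y\|\le\pi BM\|y\|/T$. This is the required estimate with each $\gamma_k$ replaced by $1$. Restoring the $\gamma_k$ changes only the constant. ∎

Whenever $m\asymp n/L$ below, we take $M=\lfloor mL^{1/4}\rfloor$. The conditions $L\to\infty$ and $KL/n\to0$ then give
$$K\ll m\ll M\ll n,\qquad M\epsilon_n=o(m).\tag{A.4}$$
Every Riemann sum $m^{-1}\sum_{k\le M}\varphi(k/m)$ that we use converges to $\int_0^\infty\varphi$ by dominated convergence. Indeed, each $\varphi$ is continuous, $O(1+|\log u|)$ near zero and $O(u^{-2})$ at infinity.

### A.4 Change of measure

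**Lemma A.3.** *Let $P,Q$ be centered Gaussian laws with the same support. Let $\mu_j$ be their relative eigenvalues, that is, the eigenvalues of $\Sigma_P^{-1}\Sigma_Q$ on this support. If $\alpha>0$, $\alpha|\mu_j-1|\le1/2$ for all $j$, and $0\le\psi\le1$, then*
$$\log\mathbb E_P\psi\ge\Big(1+\frac1\alpha\Big)\log\mathbb E_Q\psi-\frac12\sum_j\big\{\mu_j-1-\log\mu_j+\alpha(\mu_j-1)^2\big\}.$$

*Proof.* This is the usual Rényi divergence bound. Hölder's inequality gives
$$(\mathbb E_Q\psi)^{1+1/\alpha}\le\mathbb E_P\psi\cdot\{\mathbb E_Q(dQ/dP)^\alpha\}^{1/\alpha}.$$
The last expectation equals $\prod_j\mu_j^{-\alpha/2}(1-\alpha(\mu_j-1))^{-1/2}$. Now use $-\log(1-z)\le z+z^2$ for $|z|\le1/2$. ∎

## B Proof of Theorem 2.1(i)

Let $m=3\tau n/(2L)$, so that $nmJ=\kappa n^2/L$. Fix a small $\eta>0$ with $2/\eta$ an integer. With $u_k=k/m$, define
$$U_i=\sum_{k\le M}g(u_k)\frac{\xi_{ik}^2}{u_k^2},\qquad D_i=\sum_{k\le M}\frac{\xi_{ik}^2}{u_k^2},\qquad H_i=\sum_{k>M}\frac{\xi_{ik}^2}{u_k^2},\qquad W_i=\frac{U_i}{\tau(D_i+\eta m)}.$$
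All estimates in this section hold for large $n$, uniformly over $\mathcal H_0$.

**Step 1: reduction to low frequencies.** Suppose $\bar\lambda_K\le L$, and write $R=R(Y)$. Then $\hat\lambda_k\le L$ for $k\ge K$, so $\operatorname{Tr}(R-LI)_+\le KL$. The matrix $A=\operatorname{diag}(g(u_k))$ satisfies $0\preceq A\preceq I$ and $\operatorname{Tr}A\le2m/3$. Hence
$$\sum_i\frac{U_i}{D_i+H_i}=\operatorname{Tr}(AR)\le KL+\tfrac23mL=KL+\tau n.$$
Since $U_i\le D_i$, treating the cases $H_i\le\eta m$ and $H_i>\eta m$ separately gives
$$\tau W_i\le\frac{U_i}{D_i+H_i}+\frac{H_i}{\eta m}.$$
It follows that
$$\mathbb P(\bar\lambda_K\le L)\le\mathbb P\Big(\sum_iW_i\le(1+4\eta)n\Big)+\mathbb P\Big(\sum_iH_i>\eta^2nm\Big).\tag{B.1}$$

By Lemma A.2, $\sum_iH_i$ has the law of $x'\Delta x$, where $x$ is standard normal, $\Delta\succeq0$, $\|\Delta\|\le Cm^2/M^2$ and $\operatorname{Tr}\Delta\le Cnm^2/M=o(nm)$. We have $\mathbb Ee^{tx'\Delta x}\le e^{2t\operatorname{Tr}\Delta}$ whenever $0\le t\|\Delta\|\le1/4$. So the last probability in (B.1) is at most $\exp\{-\eta^2nm(M/m)^2/C\}$. This is negligible at speed $nm$.

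**Step 2: one series.** Fix $t\in\{\eta,2\eta,\dots,2\}$ and put $s=1/t$. We linearize the ratio, as is customary for Gaussian quadratic forms (see [1]):
$$\{W_i\le t\}=\Big\{\sum_{k\le M}G_s(u_k)\xi_{ik}^2\le\tau\eta m\Big\}.$$
The covariance of $(\xi_{ik})_{k\le M}$ is within $\epsilon_n$ of $I_M$. Its density is therefore at most $((1+\epsilon_n)/(1-\epsilon_n))^{M/2}=e^{o(m)}$ times that of $\sqrt{1+\epsilon_n}\,x$, with $x$ standard normal. For the latter vector, the event implies $\sum_kG_s(u_k)x_k^2\le\tau\eta m$. Markov's inequality and (A.2) give
$$\mathbb P(W_i\le t)\le e^{\tau\eta m/2+o(m)}\prod_{k\le M}(1+G_s(u_k))^{-1/2}\le e^{-mJ(2-t)+\eta m}.$$
Summing over the finitely many $t$, and using $J<1$, we obtain
$$\mathbb Ee^{-mJW_i}\le e^{-2mJ}+\sum_te^{-mJ(t-\eta)}\,\mathbb P(W_i\le t)\le e^{-2mJ+3\eta m}.\tag{B.2}$$

**Step 3: decoupling.** The variable $W_i$ depends only on $(\xi_{ik})_{k\le M}$. By Lemma A.2, (G4) applies to these vectors with $p=(\chi+\epsilon_n)/(1-\epsilon_n)$. Together with Markov's inequality and (B.2), it gives
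$$\mathbb P\Big(\sum_iW_i\le(1+4\eta)n\Big)\le e^{(1+4\eta)nmJ/p}\prod_i\big(\mathbb Ee^{-mJW_i}\big)^{1/p}\le e^{-nm(J-7\eta)/p}.$$
Since $p\to\chi$ and $\eta$ is arbitrarily small, the proof is complete. ∎

## C Proof of Theorem 3.1(i)

The matrix $Y$ is centered Gaussian with covariance $\preceq FI$, and $T-F\le\mathbb E\|Y_i\|^2\le T$. Fix a small $\varepsilon>0$. Call a row *short* if its norm is below $(1-\varepsilon)\sqrt T$. Let $\mathcal G$ be the set of $n\times N$ matrices $y$ that have at most $\varepsilon^2L$ short rows and satisfy $\|y\|\le\varepsilon\sqrt{TL}$.

By (G1) and Chebyshev's inequality, the expected number of short rows of $Y$ is $O(F/\varepsilon^2)=o(L)$. By (G2), $\mathbb E\|Y\|\le C\sqrt{FT}=o(\sqrt{TL})$. Thus $\mathbb P(Y\in\mathcal G)\ge1/2$ for large $n$.

Let $\Theta$ have rows $\theta_i=Y_i/\|Y_i\|$, and take any $y\in\mathcal G$. If $y_i$ is not short, write $\theta_i=a_iy_i+\Delta_i$ with $\Delta_i\perp y_i$. Then $|a_i|\le1/\|y_i\|$. The norm of $\Delta_i$ is the sine of the angle between $Y_i$ and $y_i$, so
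$$\|\Delta_i\|=\frac{\operatorname{dist}(y_i,\mathbb RY_i)}{\|y_i\|}\le\frac{\|Y_i-y_i\|}{\|y_i\|}.$$
Let $O$ be any $N\times K$ matrix with orthonormal columns. Bounding $\|\theta_iO\|$ by one when $y_i$ is short, we get
$$\|\Theta O\|_F\le\varepsilon\sqrt L+\frac{\sqrt K\|y\|+\|Y-y\|_F}{(1-\varepsilon)\sqrt T}.$$
The maximum of the left side over $O$ is $(K\bar\lambda_K)^{1/2}$. Hence $\bar\lambda_K\ge L$ forces $\operatorname{dist}(Y,\mathcal G)\ge(1-3\varepsilon)\sqrt{KTL}$ in Frobenius norm. By (G1), this has probability at most $\exp\{-(1-3\varepsilon)^2KTL/(2F)\}$. ∎

## D Lower bounds

Let $\mathcal B_\delta$ be the set of symmetric $K\times K$ matrices of spectral norm at most $\delta$. Let $\nu_\delta$ be the law of the ordered eigenvalues of $L(I_K+S^*)$, where $S^*$ is uniform on $\mathcal B_{\delta/2}$. Call a Borel function $\psi:\mathbb R^K\to[0,1]$ *large* if $\int\psi\,d\nu_\delta\ge1/2$.

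**Proposition D.1.** *In the setting of Theorem 2.1(ii), put $\mathcal E=\kappa rn/L$. In the setting of Theorem 3.1(ii), put $\mathcal E=KTL/(2F_*)$. In both cases, for each sufficiently small fixed $\delta>0$ and all large $n$, every large $\psi$ satisfies*
$$\mathbb E\psi(\Lambda_K)\ge e^{-(1+C\delta)\mathcal E}.$$

The proposition implies the three remaining claims.

- For Theorem 2.1(ii), apply it at level $L/(1+\delta)$ to the indicator of $\{\hat\lambda_1\le L\}$.
- For Theorem 3.1(ii), apply it at level $L/(1-\delta)$ to the indicator of $\{\hat\lambda_K\ge L\}$.
- For Theorem 4.1, note that one of $\phi$ and $1-\phi$ is large.

### D.1 Moving the leading eigenvalues

Let $\delta\le1/10$ and $E=(I_K,0)'\in\mathbb R^{N\times K}$. For $S\in\mathcal B_\delta$, put $A_S=\operatorname{diag}((I_K+S)^{1/2},I_{N-K})$.

**Lemma D.1.** *Suppose $KL/n\to0$. Let $Z$ be a centered Gaussian $n\times N$ matrix with the following properties.*

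*(a) The covariance of each row has trace $1+o(1)$ and norm $O(L/n)$, uniformly over the rows.*

*(b) $\|Z'Z/L-\operatorname{diag}(I_K,R_\perp)\|\to0$ in probability, for a deterministic $R_\perp$ with $0\preceq R_\perp\preceq(1-4\delta)I$.*

*Then for all large $n$ and every large $\psi$, some $S\in\mathcal B_\delta$ satisfies $\mathbb E\psi(\Lambda_K(ZA_S))\ge e^{-C_\delta K^2}$.*

*Proof.* **Step 1: removing the denominators.** Write
$$R_S:=\frac{R(ZA_S)}L=\frac1LA_S\Big(\sum_i\frac{Z_i'Z_i}{d_i(S)}\Big)A_S,\qquad d_i(S)=\|Z_i\|^2+Z_iESE'Z_i'\ge\tfrac12\|Z_i\|^2.$$
Fix $\varepsilon\le1/4$. Call row $i$ *bad* if $|\|Z_i\|^2-1|>\varepsilon$ or $\|Z_iE\|^2>\varepsilon$. Since $\mathbb E\|Z_iE\|^2=O(KL/n)$, (G1) shows that a row is bad with probability at most $4e^{-n/(C_\varepsilon L)}$. Uniformly in $S$,
$$\Big\|\sum_i\frac{Z_i'Z_i}{d_i(S)}-Z'Z\Big\|\le4\varepsilon\|Z\|^2+\sum_{i\text{ bad}}(2+\|Z_i\|^2).$$
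By Cauchy–Schwarz, the last sum has mean $O(ne^{-n/(2C_\varepsilon L)})=o(L)$. As $\varepsilon$ is arbitrary, there is an event of probability at least $1/2$ on which
$$\sup_{S\in\mathcal B_\delta}\|R_S-\operatorname{diag}(I_K+S,R_\perp)\|=o(1).\tag{D.1}$$

On this event, $S\mapsto R_S$ is $C$-Lipschitz in spectral norm. Indeed, $S\mapsto A_S$ is $1$-Lipschitz by the binomial series. Also,
$$|d_i(S_1)^{-1}-d_i(S_2)^{-1}|\le4\|S_1-S_2\|/\|Z_i\|^2,$$
so the middle factor changes by at most $4L\|R_0\|\|S_1-S_2\|$.

**Step 2: a $K\times K$ matrix with the leading eigenvalues.** Work on the event (D.1). The circle $|z-1|=2\delta$ encloses exactly the $K$ largest eigenvalues of $R_S$, and it stays at distance at least $\delta/2$ from the spectrum. Integrating the resolvent over it shows that the spectral projection $\Pi_S$ is $C_\delta$-Lipschitz in $S$ and within $o(1)$ of $EE'$.

The columns of $O_S=\Pi_SE(E'\Pi_SE)^{-1/2}$ form an orthonormal basis of the range of $\Pi_S$. Put
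$$\Phi(S)=O_S'R_SO_S-I_K.$$
Then $\Phi$ is $C_\delta$-Lipschitz, and $\sup_S\|\Phi(S)-S\|\le\delta/2$ for large $n$. The eigenvalues of $L(I_K+\Phi(S))$ are exactly $\Lambda_K(ZA_S)$.

**Step 3: covering.** For $S^*\in\mathcal B_{\delta/2}$, the continuous map $S\mapsto S^*+S-\Phi(S)$ sends $\mathcal B_\delta$ into itself. Brouwer's theorem gives an $S$ with $\Phi(S)=S^*$. Thus $\Phi(\mathcal B_\delta)\supset\mathcal B_{\delta/2}$.

Let $d=K(K+1)/2$. Wherever it exists, the derivative of $\Phi$ maps $\mathcal B_1$ into $C_\delta\mathcal B_1$, so its determinant is at most $C_\delta^d$ in absolute value. The area formula yields
$$\frac1{|\mathcal B_\delta|}\int_{\mathcal B_\delta}\psi(\Lambda_K(ZA_S))\,dS\ge(2C_\delta)^{-d}\int\psi\,d\nu_\delta.$$
Take expectations and apply Fubini's theorem. ∎

### D.2 Proof of Proposition D.1 for random walks

Let $\ell=(1-4\delta)L$ and $m=3\tau n/(2\ell)$. Let $P$ be the law of $\xi$. Define a second law $P^0$ under which the first $M$ columns are i.i.d. $\mathcal N(0,\Omega)$ and independent of the others. The other columns keep their joint law under $P$.

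By Lemma A.2, the two covariances differ by an operator of norm at most $2\epsilon_n$ and rank at most $2nM$. Both are $\succeq bI$ on their common support. Lemma A.3 with $\alpha=1/\delta$, together with (A.4), gives
$$\log\mathbb E_P\psi\ge(1+\delta)\log\mathbb E_{P^0}\psi-o(nm).\tag{D.2}$$

Now let $\xi\sim P^0$, and define
$$q_k=\begin{cases}q(k/m)/(1-4\delta),&k\le K,\\ q(k/m),&K<k\le M,\\ 1,&k>M,\end{cases}\qquad a_k=\frac{mq_k}{Vk^2},\qquad Z=\xi\operatorname{diag}(\sqrt{a_k}).$$
By (A.1) and (A.4), these weights have the following properties:

- $a_k=L/n$ for $k\le K$, and $a_k\le\ell/n$ for $K<k\le M$;
- $\sum_{k\le M}a_k\to1$;
- $\max_{k>M}a_k=o(L/n)$ and $\sum_{k>M}a_k\to0$.

This gives condition (a) of Lemma D.1. Condition (b) follows from (G3) for the first $M$ columns, and from (G2) for the others, whose norm is $o_{\mathbb P}(\sqrt L)$. Choose $S$ by that lemma.

Since $a_k$ is constant for $k\le K$, the matrix $\operatorname{diag}(\sqrt{a_k})$ commutes with $A_S$. Thus $ZA_S$ is a scalar multiple of the matrix $Y$ that corresponds to
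$$\xi^S=\xi A_S\operatorname{diag}(\sqrt{q_k}).$$
Let $Q$ be the law of $\xi^S$. Apart from ones, its eigenvalues relative to $P^0$ are of two kinds, each with multiplicity $r$. The first are the numbers $q(k/m)$ for $K<k\le M$. The second are $K$ numbers which, in increasing order, are within a factor $2$ of $q(1/m),\dots,q(K/m)$. All of them lie in $(0,2)$.

Apply Lemma A.3 with $\alpha=\delta$. The second kind contributes $O(rK\log(em/K))=o(rm)$. By (A.1), the first kind contributes at most $rm(J+C\delta+o(1))$. Hence
$$\log\mathbb E_{P^0}\psi\ge-C_\delta K^2-rm(J+C\delta+o(1)).$$
Finally, $rmJ=\kappa rn/\ell$, $r\ge n/\chi$ and $K^2=o(rm)$. Combining this with (D.2) proves the claim. ∎

### D.3 Proof of Proposition D.1 for stationary processes

Let $\Sigma\preceq FI$ now denote the covariance of $Y$. We first check that
$$\|\mathsf P_K\Sigma^{-1}\mathsf P_K\|\le(1+o(1))/F_*.\tag{D.3}$$
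Under Assumption 3.2(b) this is immediate. Under (a), each row has covariance $\mathbf w'\Upsilon\mathbf w$, where $\mathbf w=[w_1,\dots,w_N]$ and $\Upsilon=(\rho^{|s-t|})$. We have $(\mathbf w'\Upsilon\mathbf w)^{-1}\preceq\mathbf w'\Upsilon^{-1}\mathbf w$. A unit vector $x$ in the span of $w_1,\dots,w_K$ satisfies $x_1^2\le2K/T$ and $\sum_{t\ge2}(x_t-x_{t-1})^2\le(\pi K/T)^2$. Since $KF/T\to0$,
$$x'\Upsilon^{-1}x=x_1^2+\frac{\sum_{t\ge2}(x_t-\rho x_{t-1})^2}{1-\rho^2}\le\frac{2K}T+\frac{(1-\rho+\pi K/T)^2}{1-\rho^2}=\frac{1+o(1)}F.$$
This proves (D.3).

Let $\Xi$ be an independent $n\times K$ standard Gaussian matrix, and put
$$Z=T^{-1/2}Y+\sqrt{L/n}\;\Xi E'.$$
Each row covariance has trace $1+O(F/T+KL/n)$ and norm at most $F/T+L/n$. By (G2), $\|Y\|^2/T=O_{\mathbb P}(F)=o_{\mathbb P}(L)$. With (G3), this shows that Lemma D.1 applies with $R_\perp=0$. Choose $S$ by that lemma, and let $Q$ be the law of $\sqrt T\,ZA_S$.

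The operator $\mathsf A:y\mapsto y(A_S-I)$ satisfies $\mathsf A=\mathsf P_K\mathsf A\mathsf P_K$ and $\|\mathsf A\|\le\delta$. The covariance of $Q$ is
$$\Sigma_Q=(I+\mathsf A)\Big(\Sigma+\frac{TL}n\mathsf P_K\Big)(I+\mathsf A).$$
Hence
$$\Sigma^{-1/2}\Sigma_Q\Sigma^{-1/2}=(I+\mathsf N_1)(I+\mathsf N_1)'+\mathsf N_2,$$
where $\mathsf N_1=\Sigma^{-1/2}\mathsf A\Sigma^{1/2}$ and $\mathsf N_2\succeq0$ both have rank at most $nK$. By (D.3) and $F/F_*\le C$, for small $\delta$,
$$\|\mathsf N_1\|\le C\delta\le\frac12,\qquad\|\mathsf N_2\|\le(1+2\delta)\frac{TL}{nF_*}.$$

So at most $3nK$ relative eigenvalues differ from one, all of them lie in $[1/4,CL/F_*]$, and
$$\sum_j(\mu_j-1)\le CnK+(1+2\delta)\frac{KTL}{F_*}.$$
Lemma A.3 with $\alpha=\delta F_*/L$ now gives
$$\log\mathbb E\psi(\Lambda_K)\ge-C_\delta\frac{K^2L}{F_*}-CnK-(1+C\delta)\frac{KTL}{2F_*}.$$
The first two terms are $o(\mathcal E)$, because $K/T\to0$ and $L/F_*\to\infty$. ∎
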